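\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{\hfill$\Box$\end{trivlist}}

\def\CM{{\mathcal M}}
\def\CN{{\mathcal N}}
\def\CO{{\mathcal O}}
\def\CP{{\mathcal P}}
\def\OPT{\mathrm{OPT}}
\def\cov{\mathrm{cov}}
\def\eps{\varepsilon}

\title{A Square-Root Law for Rate and Outage in Polynomial-Time Consecutive-Block OFDMA Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meeting user rate targets at minimum total power is NP-hard in orthogonal frequency-division multiple access (OFDMA) when every user must receive one block of consecutive subcarriers. We determine how much a polynomial-time scheduler has to concede, for the logarithmic rate function, arbitrary channel gains, and polynomially bounded rate targets. Suppose that a fraction $\eps$ of the $M$ users may be left unserved. Our main result is a deterministic polynomial-time algorithm that spends no more than the optimal power and delivers to every other user a fraction $\Omega(\sqrt{\eps})$ of its target. The constant is independent of the numbers of users and subcarriers and of the gains. Unless $\mathrm{P}=\mathrm{NP}$, the order $\sqrt{\eps}$ is best possible for every sufficiently small fixed $\eps$, and for $\eps=M^{-\kappa}$ with fixed rational $0<\kappa<1$, even if the power may exceed the optimum by any constant factor. We also treat the case where all users have the same fixed target $R$ and must be served in full. Here one subcarrier per user approximates the optimal power within $(2^R-1)/(R\ln 2)$, and every smaller constant ratio is NP-hard to achieve.
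\end{abstract}

\section{Introduction}
\label{sec:introduction}

A scheduler in an orthogonal frequency-division multiple access (OFDMA) system divides the subcarriers among the users and sets the power on each of them. A basic objective is to meet given rate targets with the least total power. In single-carrier uplinks, the subcarriers of each user must in addition be consecutive. Yuan, Joung, Ho, and Sun \cite{YuJoHoSu} proved that power minimization with the logarithmic rate function is NP-hard, and that it stays so with consecutive blocks, even of prescribed sizes. Further hardness results appear in \cite{LiDa,LeYuHoSu}, and algorithms for consecutive blocks in \cite{AhAs,LeYuHoSu}.

A scheduler must nevertheless produce an allocation in every slot. It can spend extra power, lower the rates, or leave some users unserved. We ask how large these concessions must be if it is to run in polynomial time.

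The earlier guarantees do not answer this question. Constant-factor algorithms are known for maximizing a sum of utilities over consecutive blocks \cite{LePeMeXuLu}. For the related job interval selection problem, a fraction arbitrarily close to $1-1/e$ of the optimal number of jobs can be scheduled \cite{ChOsRa}. These guarantees allow a large share of the users to receive nothing. Max-min allocation protects every user. Without adjacency, it can be approximated within about $\sqrt M$ for $M$ users by linear programming \cite{AsSa,ChFeHuLiZh}, and within any fixed positive power of the instance size by other means \cite{ChChKh}. Those algorithms do not produce blocks. The closest work with adjacency is by Aumann, Dombb, and Hassidim \cite{AuDoHa}, who show that max-min allocation is NP-hard to approximate within a factor below two, and by Kawase, Roy, and Sanpui \cite{KaRoSa}, who give a matching-based approximation for sparse valuations. None of these results tells us what rates can be promised to, say, $99\%$ of the users under a total power budget.

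We settle the order of this tradeoff. The results concern consecutive blocks, the logarithmic rate function, and polynomially bounded rate targets.

\begin{itemize}
\item If a fraction $\eps$ of the users may be left unserved, then all others can be given a fraction $\Omega(\sqrt\eps)$ of their targets in deterministic polynomial time. The power used is at most the optimum for serving all users in full. The constant is absolute. This is the main result (Theorem~\ref{theo:main}).

\item Unless $\mathrm{P}=\mathrm{NP}$, the order $\sqrt\eps$ cannot be improved, even with any constant factor of extra power. This holds for all sufficiently small fixed $\eps$, and for $\eps=M^{-\kappa}$ with fixed rational $\kappa\in(0,1)$ (Theorem~\ref{theo:hard}).

\item If only power is conceded and all targets equal a fixed $R$, the best polynomial-time ratio is $(2^R-1)/(R\ln 2)$, unless $\mathrm{P}=\mathrm{NP}$. It is attained by giving each user a single subcarrier (Theorem~\ref{theo:power}).
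\end{itemize}

The natural linear relaxation of our packing formulation supports only a fraction of order $\eps$. To reach $\sqrt\eps$, we show that a failed attempt at rounding yields a violated linear inequality, valid for all integral solutions within the power budget. Alternating between rounding and cutting is a known scheme \cite{CaFlLePh,AnSiSv}, and our rounding starts from a version with costs of the clustering step of Bansal and Sviridenko \cite{BaSv}. The new ingredients are a procedure for displacing users and the inequality obtained when it stalls.

Section~\ref{sec:system} defines the problem, and Section~\ref{sec:limits} states the limits of approximation. Section~\ref{sec:main} presents the main result and reduces it to one lemma, which is proved in Sections~\ref{sec:rounding} and~\ref{sec:cut}. Section~\ref{sec:conclusion} concludes. The hardness proofs are in the appendices.

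\section{System Model}
\label{sec:system}

We follow the model of \cite{YuJoHoSu}, and refer to subcarriers as channels. A \emph{block} is a nonempty set of consecutive channels. Its first and last channels are its \emph{ends}. Minimum-power channel allocation with consecutive blocks (C-MPCA) is the following problem.

\begin{description}
\item[Input:] Users $\CM=\{1,\dots,M\}$, channels $\CN=\{1,\dots,N\}$ with $M\le N$, rational gains $g_{mn}>0$, and rational targets $R_m>0$.
\item[Output:] Pairwise disjoint blocks $\CN_m$ and powers $P_{mn}\ge0$ of minimum total, subject to $\sum_{n\in\CN_m}\log_2(1+g_{mn}P_{mn})\ge R_m$ for all $m\in\CM$.
\end{description}

The minimum total power is denoted by $\OPT$. As in \cite{YuJoHoSu}, a user may put zero power on some channels of its block. We assume that the targets are bounded by a polynomial in the input length, so that the powers can be written down. For one user $m$ and one block, water-filling at polynomial precision then gives rational channel rates summing to $R_m$, and rational powers that support them and whose total is within a factor $4/3$ of the minimum.

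A \emph{$(\rho,\eps)$-allocation} gives disjoint blocks and powers to some of the users, so that all but at most $\eps M$ users $m$ obtain rate at least $\rho R_m$. We call $\eps$ the \emph{outage}. It is a fraction of the user population, and the algorithm decides which users it comprises.

\section{Limits of Approximation: Base Results}
\label{sec:limits}

We first examine the option of conceding power alone. The price turns out to be exponential in the rate target.

\begin{theorem}
\label{theo:power}
Fix a rational $R>0$, and consider C-MPCA with all targets equal to $R$. The optimal power can be approximated in polynomial time within $\phi(R)=(2^R-1)/(R\ln2)$. Approximation within any constant smaller than $\phi(R)$ is NP-hard.
\end{theorem}

\begin{proof}
Let $n_m$ be the best channel of user $m$ in its optimal block. Since $\log_2(1+y)\le y/\ln2$, the user spends at least $R\ln2/g_{mn_m}$ at optimum. Carrying its whole rate on $n_m$ costs $(2^R-1)/g_{mn_m}$. The channels $n_m$ are distinct, so a minimum-cost matching of users to channels, with costs $1/g_{mn}$, attains the ratio $\phi(R)$. The lower bound is proved in Appendix~\ref{app:power}.
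\end{proof}

The next theorem limits what can be gained by conceding rate and outage as well.

\begin{theorem}
\label{theo:hard}
There are constants $C,\eps_0>0$ with the following property. Fix $\Lambda\ge1$. Let $\eps$ be a constant in $(0,\eps_0]$, or let $\eps=M^{-\kappa}$ for a fixed rational $\kappa\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, for every instance of C-MPCA, a $(C\sqrt\eps,\eps)$-allocation of power at most $\Lambda\cdot\OPT$.
\end{theorem}

\begin{proof}
The full argument is in Appendix~\ref{app:hard}. Each vertex of a conflict graph becomes a block with $t$ good channels separated by gaps. For each edge and each pair of gaps in its two blocks, there is a user that needs a channel in one of the two gaps. Obtaining a fraction $3/t$ of the rate of a block requires, for most users, covering a whole gap. Each violated edge then costs one user out of about $t^2$.
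\end{proof}

\begin{remark}
In both reductions, the cheap allocation of a yes-instance has block sizes that are known in advance. The lower bounds therefore persist if $\OPT$ is defined with prescribed block sizes, as in \cite[Section~4]{YuJoHoSu}, even when the algorithm may ignore those sizes.
\end{remark}

\section{Tractability with Reduced Rates}
\label{sec:main}

Our main theorem matches Theorem~\ref{theo:hard} up to the constant.

\begin{theorem}
\label{theo:main}
Given an instance of C-MPCA and a rational $\eps\in[1/M,1]$, let $k=\max\{256,\lceil70/\sqrt\eps\,\rceil\}$. A deterministic polynomial-time algorithm finds disjoint blocks and powers of total at most $\OPT$, such that all but fewer than $\eps M$ users $m$ obtain rate at least
\[
\frac{R_m}{48k}=\Omega(\sqrt\eps\,)\,R_m .
\]
\end{theorem}

We derive it from a packing theorem. Fix an integer $k$. Each user $m$ has a set $\CO_m$ of \emph{options}, and $\CO$ is the disjoint union of these sets. Each option $o$ has a rational cost $c_o\ge0$ and is of one of two kinds.
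\begin{itemize}
\item A \emph{point option} has one \emph{piece}, which is a single channel.
\item A \emph{spread option} has $k$ pairwise disjoint \emph{pieces}, each a block of at least two channels.
\end{itemize}
We write $n\in o$ if channel $n$ lies in a piece of $o$. By keeping only the cheapest, we may assume that a user has at most one point option on each channel.

A \emph{full selection} consists of one option per user, with no channel in two of them. An \emph{assignment} gives each of some users one piece of one of its options, these pieces being pairwise disjoint. The other users are \emph{unserved}. The cost of a selection or assignment is the total cost of the options involved.

\begin{theorem}
\label{theo:packing}
Given the options, $k\ge256$, and a rational $B>0$, a deterministic algorithm, polynomial in the input length and $k$, does one of the following. It finds an assignment of cost at most $12B$ with fewer than $4900M/k^2$ unserved users, or it correctly reports that no full selection has cost at most $B$.
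\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
For every user $m$ and block $I$, compute the approximate water-filling solution of Section~\ref{sec:system}. We turn it into an option whose cost is its total power. If some channel carries rate at least $R_m/(2k)$, this is a point option on that channel. Otherwise, scan $I$ from the left and close a piece whenever its rate reaches $R_m/(2k)$. Each piece has at least two channels and rate less than $R_m/k$. Hence $k$ pieces can be closed, and they form a spread option. In both cases, every piece supports rate $R_m/(2k)$ with power at most the cost of the option.

An optimal allocation yields a full selection of cost at most $\frac43\OPT$. Start with $B$ equal to $3/4$ of the least option cost, so that $0<B\le\OPT$. Multiply $B$ by $3/2$ until Theorem~\ref{theo:packing} returns an assignment. This takes polynomially many steps and ends with $B\le2\,\OPT$. The assignment needs power at most $24\,\OPT$ and leaves fewer than $4900M/k^2\le\eps M$ users unserved. Finally, divide all powers by $24$. By concavity, each rate drops by a factor of at most $24$.
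\end{proof}

\begin{remark}
Only two properties of the rate function were used: it is concave with value zero at zero power, and the single-user problem can be solved approximately. For $\eps=1/M$, every user is served, with a fraction $\Omega(1/\sqrt M)$ of its target. Theorem~\ref{theo:hard} does not cover this end point, and we do not claim that the order is exact there.
\end{remark}

We turn to Theorem~\ref{theo:packing}. Let $\CP$ be the set of vectors $x\in\mathbb R_{\ge0}^{\CO}$ satisfying
\[
\sum_{o\in\CO_m}x_o=1\quad(m\in\CM),\qquad
\sum_{o\ni n}x_o\le1\quad(n\in\CN),\qquad
\sum_{o}c_ox_o\le B .
\]
Its integral points are the full selections of cost at most $B$.

This relaxation alone is too weak. Take one user with two disjoint spread options. For each of the $2k$ pieces, add a user whose only options are two point options inside that piece. With zero costs, $x\equiv1/2$ lies in $\CP$. Yet every assignment leaves one of the $2k+1$ users unserved, and disjoint copies give outage of order $1/k$. The following lemma detects and removes such fractional points.

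\begin{lemma}
\label{lem:roundcut}
Given a rational $x\in\CP$, one can find in polynomial time either an assignment as in Theorem~\ref{theo:packing}, or a vector $w\in[-k,k]^{\CO}$ of multiples of $1/k$ such that
\[
w\cdot x\ge 140M/k,\qquad\text{while}\qquad w\cdot x^*\le128M/k\quad\text{for every integral }x^*\in\CP .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theo:packing}]
Let $\CP_0=\CP$. If $\CP_j$ is empty, report that no full selection of cost at most $B$ exists. Otherwise compute the point $x^j\in\CP_j$ of least Euclidean norm. Convex quadratic programs with rational data can be solved exactly in polynomial time \cite{KoTaKh}. Apply Lemma~\ref{lem:roundcut} to $x^j$, and stop if it returns an assignment. If it returns $w$, obtain $\CP_{j+1}$ by adding the constraint $w\cdot x\le128M/k$. No integral point is ever removed, so a report of infeasibility is correct.

The number of rounds is bounded by a standard argument. Since $\|w\|\le k\sqrt{|\CO|}$, we have $\|x^{j+1}-x^j\|\ge12M/(k^2\sqrt{|\CO|})$. Since $x^j$ has least norm in a convex set containing $x^{j+1}$,
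\[
\|x^{j+1}\|^2\ge\|x^j\|^2+\|x^{j+1}-x^j\|^2 .
\]
As $\|x\|^2\le M$ on $\CP$, there are $O(k^4|\CO|)$ rounds.
\end{proof}

\section{Rounding a Fractional Allocation}
\label{sec:rounding}

Fix $x\in\CP$. We build an assignment in two passes. The first serves all but $O(M/k)$ users. The second inserts further users by displacing those in their way. Section~\ref{sec:cut} derives the vector $w$ from the state in which the second pass stops.

We begin by organizing the point options. Suppose that some users, the \emph{holders}, have been given point options on distinct channels, their \emph{homes}. The other users are \emph{sources}. A \emph{route} of source $i$ consists of distinct users $a_0=i,a_1,\dots,a_s$ and options $o_j\in\CO_{a_j}$, where $s\ge0$. For $j<s$, user $a_{j+1}$ is a holder and $o_j$ is a point option on its home. The last option $o_s$ is either spread, or a point option on a channel that is nobody's home. The cost of the route is $\sum_j c_{o_j}$. The next lemma adapts the clustering of \cite{BaSv}.

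\begin{lemma}
\label{lem:routes}
In polynomial time one can choose holders, homes, and a probability distribution on the routes of each source, such that the following holds for the routes of positive probability.
\begin{enumerate}
\item[(i)] The home options cost at most $2B$ in total, and the expected route costs sum to at most $2B$.
\item[(ii)] Routes of different sources share no user, and do not end with point options on the same channel.
\item[(iii)] Each option ends at most one route. A route ending with a spread option $o$ has probability at most $2x_o$.
\end{enumerate}
\end{lemma}

\begin{proof}
View the point options with $x_o>0$ as the edges of a bipartite graph between users and channels. While there is a cycle, alternately raise and lower the values along it, in a direction that does not increase the cost, until an edge vanishes. We obtain $y\in\CP$ that agrees with $x$ on the spread options and whose graph is a forest. Root every tree that contains a user at a user.

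A user is a holder if it has a parent channel and the edge to it has value greater than $1/2$. That channel is its home. The channel constraints make the homes distinct, and the home options cost at most $2B$.

The \emph{downward} options of user $a$ are its spread options and its edges to child channels. Let $d_a$ be their total value under $y$. Sources have $d_a\ge1/2$. Start a random walk at each source. The current user $a$ picks a downward option $o$ with probability $y_o/d_a$. If $o$ is a point option on the home of a holder $a'$, the walk continues from $a'$, and the constraint of that channel gives $d_{a'}\ge y_o>0$. Otherwise the walk stops. Each walk is a route.

A holder can be entered only from the parent of its home, and a source cannot be entered at all. A channel can be picked as a point option only by its parent. This proves (ii) and the first part of (iii).

We claim that user $a$ is visited with probability at most $2d_a$. This is true for sources. If it is true for $a$, then each downward option $o$ of $a$ is picked with probability at most $2y_o$. If $o$ leads to $a'$, then $2y_o\le2d_{a'}$, and the claim follows by induction. So every option is picked with probability at most $2y_o$, which gives the rest of (i) and (iii).
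\end{proof}

Define a measure $\mu$ on the channels by
\[
\mu(n)=\sum_{o}x_o\cdot(\text{fraction of the pieces of $o$ whose last channel is $n$}).
\]
Thus $\mu(\CN)=M$. A \emph{candidate} $\gamma$ of a source is a route of positive probability together with a piece $J_\gamma$ of its last option. The probability of a route is split equally among its candidates, and each of them has the cost of the route. A candidate is \emph{spread} if its last option is. Its \emph{mass} is $\mu(J_\gamma)$ if it is spread, and zero otherwise. By Lemma~\ref{lem:routes}(iii), the spread candidates containing a given channel have total probability at most $2/k$. Hence the expected masses, summed over the sources, are at most $2M/k$.

For each source, delete the candidates whose cost or mass exceeds four times the respective expectation for that source. By Markov's inequality, probability at least $1/2$ remains. Rescale it to one, and call the new probabilities $q(\gamma)$. From now on, only the remaining candidates are considered. For a spread candidate $\gamma$ with last option $o$, and for every channel $n$,
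\begin{equation}
\label{eq:load}
q(\gamma)\le\frac{4x_o}{k},\qquad
\sum_{\gamma'\text{ spread},\ n\in J_{\gamma'}}q(\gamma')\le\frac4k .
\end{equation}
Let $b_i$ and $\sigma_i$ be the largest cost and the largest mass of a candidate of source $i$. Then
\begin{equation}
\label{eq:budget}
\sum_i b_i\le8B,\qquad\sum_i\sigma_i\le\frac{8M}{k}.
\end{equation}

\paragraph{First pass.}
Assign every holder to its home. The pieces in the current assignment, and their channels, are called \emph{occupied}. To \emph{execute} a candidate $\gamma$, move each $a_j$ with $j<s$ to the home of $a_{j+1}$, and give $J_\gamma$ to $a_s$. This serves the source, keeps all homes occupied, and occupies one new block.

Scan all candidates in order of nondecreasing $|J_\gamma|$. Execute a candidate if its source is unserved and $J_\gamma$ contains no occupied channel. By Lemma~\ref{lem:routes}(ii), the holders on its route are still at home at that moment. Sources that remain unserved are \emph{pending}. Let $S$ be their number after this pass, and let $Q_0$ be the set of ends of the blocks then occupied.

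\begin{lemma}
\label{lem:first}
Every candidate $\gamma$ of a pending source is spread, and $J_\gamma$ meets $Q_0$. Moreover, $S\le8M/k$.
\end{lemma}

\begin{proof}
A candidate ending with a point option is scanned before all spread candidates. Its channel is not a home, and no other source can take it. So a source with such a candidate is served. Every candidate $\gamma$ of a pending source was rejected because $J_\gamma$ met an occupied block no longer than itself. Hence $J_\gamma$ contains an end of that block. Finally, $|Q_0|\le2M$, and each pending source has candidates of total probability one. So \eqref{eq:load} gives $S\le 2M\cdot4/k$.
\end{proof}

\paragraph{Second pass.}
We maintain a growing set $Q$ of channels, called \emph{marks}. Initially, it consists of $Q_0$ and, for each $j=1,\dots,M$, the first channel $n$ with $\mu(\{1,\dots,n\})\ge j$. There are at most $3M$ initial marks, and a block without marks has $\mu$-measure less than one. After every move, the ends of the newly occupied blocks are added to $Q$.

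Let $\nu(n)$ be the total probability $q(\gamma)$ of the candidates $\gamma$ of the $S$ initially pending sources for which $J_\gamma$ has last channel $n$. Thus $\nu(\CN)=S$. The current \emph{weight} of a set $J$ of channels is
\[
\omega(J)=|Q\cap J|+k\,\nu(J).
\]
A candidate $\gamma$ of a pending source is \emph{light} if $\omega(J_\gamma)$ is at most twice the $q$-expected weight over the candidates of that source. The light candidates of each pending source have total probability at least $1/2$.

A user is \emph{frozen by} a pending source if it lies on the route of one of that source's candidates. In particular, each pending source is frozen by itself. We maintain the invariant that frozen holders are at home.

A piece of a spread option is \emph{free} if it contains neither a mark nor an occupied channel. An option is \emph{open} if it is a point option on an unoccupied channel, or a spread option with at least $k/2$ free pieces. A user \emph{sits on} channel $n$ if its current piece is $\{n\}$. An \emph{escape path} from $a_0$ consists of distinct users $a_0,\dots,a_s$ and options $o_j\in\CO_{a_j}$, such that $o_s$ is open and, for $j<s$, $o_j$ is a point option on the channel on which $a_{j+1}$ sits. Its cost is $\sum_jc_{o_j}$. To execute it, move each $a_j$ with $j<s$ to the channel of $a_{j+1}$, and give $a_s$ the channel of $o_s$ or a free piece of $o_s$.

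Set $\lambda=kB/(52M)$. The second pass applies the following moves, in any order, until neither is possible.

\begin{description}
\item[Direct move.] A pending source $i$ has an escape path of cost at most $b_i+\lambda$ that contains no user frozen by another source. Execute this path.

\item[Displacing move.] A pending source has a light candidate $\gamma$ such that the set $D$ of users whose current pieces meet $J_\gamma$ satisfies the following.
\begin{enumerate}
\item[(a)] $|D|\le k/2$.
\item[(b)] There are user-disjoint escape paths, one from each user of $D$, of total cost at most $\lambda|D|$. They contain no frozen user, none of their options meets $J_\gamma$, and no two of them end with point options on the same channel.
\end{enumerate}
Execute these paths, and then execute $\gamma$.
\end{description}

We must check that the last users of the paths in a displacing move can be given disjoint pieces. Suppose that $u$ paths end with point options and $v$ with spread options, where $u+v\le k/2$. Each of the $v$ spread options has at least $v$ free pieces that avoid the $u$ channels. Repeatedly select, among the remaining pieces of the options not yet handled, one whose last channel is leftmost, and discard the pieces that meet it. All of those contain that channel, so each other option loses at most one piece per step. All $v$ options therefore receive a piece.

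Each move serves one pending source and keeps all served users served. It relocates only unfrozen users and users frozen by that source, so the invariant is preserved. A direct move is found by a shortest-path computation. For a given $\gamma$, condition (b) is a minimum-cost flow problem with unit capacities on the users and on the unoccupied channels. There are at most $k|\CO|$ candidates and at most $S$ moves, so the pass takes polynomial time.

Let $W$ be the sum of $\omega(J_\gamma)$ over the displacing moves, each weight taken just before its move. Let $U$ be the union of the finally occupied blocks that have at least two channels.

\begin{lemma}
\label{lem:second}
At the end of the second pass, the assignment costs at most $12B$, and
\[
W\le\frac{96M}{k},\qquad |Q|\le4M,\qquad \mu(U)\le\frac{112M}{k}.
\]
\end{lemma}

\begin{proof}
At any time, for a candidate $\gamma$ of a pending source and its set $D$,
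\begin{equation}
\label{eq:displaced}
|D|\le|Q\cap J_\gamma| .
\end{equation}
Indeed, either every occupied block meeting $J_\gamma$ has an end in it, or one such block contains $J_\gamma$. In the latter case $|D|=1$, and Lemma~\ref{lem:first} supplies a mark. It follows that the pass executes at most $S+W$ escape paths and occupies at most $S+W$ new blocks. So $|Q|\le3M+2(S+W)$.

Weights never decrease, and each source makes at most one move. By lightness and \eqref{eq:load}, with the final $\omega$ and $Q$,
\[
W\le2\cdot\frac4k\,\omega(\CN)=\frac8k\,(|Q|+kS)\le\frac8k\Bigl(11M+\frac{16M}{k}+2W\Bigr).
\]
For $k\ge256$, this gives $W\le96M/k$. Hence $S+W\le104M/k$ and $|Q|\le4M$.

Every block in $U$ comes from an executed candidate or from the end of an escape path. By \eqref{eq:budget}, the former have total measure at most $8M/k$. The latter were free when they were taken, so each has measure less than one. Thus $\mu(U)\le112M/k$.

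Every option in the final assignment is a home option or belongs to an executed route or path. The cost is therefore at most $2B+\sum_ib_i+\lambda(S+W)\le12B$.
\end{proof}

\section{A Valid Inequality from a Failed Rounding}
\label{sec:cut}

All notions in this section refer to the final state of the second pass. Let $d$ be the number of sources still pending. These are the only unserved users. If $d<4900M/k^2$, the assignment satisfies Lemma~\ref{lem:roundcut}. Assume therefore that $d\ge4900M/k^2$.

The idea is that a full selection shows each displaced user a way out, and that these ways are disjoint. If the selection resembles $x$, only $O(M/k)$ of them are obstructed. It takes about $k$ obstructions to rule out all pieces of one option, which accounts for the second factor of $k$.

A candidate $\gamma$ is \emph{buried} if $J_\gamma$ lies inside an occupied block and contains neither of its ends. A candidate is \emph{stuck} if it belongs to a pending source, is light, and is not buried. For each option $o$, let $\beta(o)$ be the number of stuck candidates with last option $o$, and let $\cov(o)$ be the fraction of the pieces of $o$ whose last channel lies in $U$. Define
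\[
w_o=\beta(o)-4\,\cov(o).
\]
By Lemma~\ref{lem:routes}(iii), different candidates with last option $o$ have different pieces. So $\beta(o)\le k$, and $w_o$ is a multiple of $1/k$ in $[-k,k]$. The next two lemmas complete the proof of Lemma~\ref{lem:roundcut}.

\begin{lemma}
\label{lem:violated}
$w\cdot x\ge140M/k$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a buried candidate of a pending source, and let $J$ be the occupied block around it. By Lemma~\ref{lem:first}, $J$ contains a channel of $Q_0$ that is not one of its own ends. So $J$ is not one of the pairwise disjoint blocks occupied after the first pass, nor was it taken as a free piece. It must be the piece of a candidate executed in a displacing move. These pieces have total $\nu$-measure at most $W/k$. Hence the buried candidates of the pending sources have total probability at most $W/k$.

The stuck candidates thus have total probability at least $d/2-W/k$. By \eqref{eq:load} and Lemma~\ref{lem:second},
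\[
\sum_o\beta(o)x_o\ge\frac k4\Bigl(\frac d2-\frac Wk\Bigr)\ge\frac{kd}{8}-\frac{24M}{k}.
\]
By the definition of $\mu$, we have $\sum_o\cov(o)x_o=\mu(U)\le112M/k$. Therefore $w\cdot x\ge kd/8-472M/k\ge140M/k$.
\end{proof}

\begin{lemma}
\label{lem:valid}
$w\cdot x^*\le128M/k$ for every integral $x^*\in\CP$.
\end{lemma}

\begin{proof}
Let $o^*_a$ be the option of user $a$ in the full selection $x^*$, and put $Z=\sum_a\cov(o^*_a)$. Draw an arc from $a$ to $a'$, possibly with $a'=a$, if $o^*_a$ is a point option on the channel on which $a'$ sits. All in-degrees and out-degrees are at most one. A \emph{chain} is a maximal path starting at a user of in-degree zero. Different chains share no user. A chain is \emph{good} if the options $o^*_a$ of its users cost at most $\lambda$ in total and the option of its last user is open. Otherwise it is \emph{bad}. A good chain, with these options, is an escape path.

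\emph{Few chains are bad.} At most $B/\lambda=52M/k$ chains cost more than $\lambda$. Consider a chain whose last option $o$ is not open. If $o$ is a point option, its channel is occupied although nobody sits on it, so $\cov(o)=1$. If $o$ is spread, more than $k/2$ of its pieces are not free. Such a piece contains a mark or lies within $U$, because the ends of all occupied blocks are marks. In both cases,
\[
1\le\frac2k\,|\{n\in Q:n\in o\}|+2\,\cov(o).
\]
The selected options are disjoint and $|Q|\le4M$. Summing over these chains and adding the expensive ones, we find at most $60M/k+2Z$ bad chains.

\emph{A good chain contains no frozen user.} Suppose that it does. Let $a$ be the last frozen user on it, frozen by source $i$. Follow the route of a candidate of $i$ up to $a$, and then follow the chain. The holders on the first part are at home and are frozen by $i$ alone, while the users after $a$ are unfrozen. We obtain an escape path from $i$ of cost at most $b_i+\lambda$ that permits a direct move. This contradicts termination.

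\emph{Counting stuck candidates.} Consider the stuck candidates $\gamma$ whose last option is selected by $x^*$. There are $\sum_o\beta(o)x^*_o$ of them, and their pieces are pairwise disjoint. Let $D$ be the set of users whose current pieces meet $J_\gamma$. By \eqref{eq:displaced}, at most $2|Q|/k\le8M/k$ of these candidates have $|D|>k/2$.

Take one with $|D|\le k/2$. Every user of $D$ has in-degree zero. Indeed, it either sits on no channel, or sits on a channel of $J_\gamma$, which belongs to a selected spread option and so to no selected point option. Thus each user of $D$ starts a chain.

Suppose that all these chains are good. They are user-disjoint, cost at most $\lambda|D|$, and contain no frozen user. In particular, they do not contain the last user of the route of $\gamma$. Since $x^*$ is a full selection, their options are disjoint from $J_\gamma$ and from each other. A displacing move is then possible, a contradiction.

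So some user of $D$ starts a bad chain, and we charge $\gamma$ to it. As $\gamma$ is not buried, $J_\gamma$ contains an end of that user's current piece. Hence each bad chain is charged at most twice. Altogether,
\[
\sum_o\beta(o)x^*_o\le\frac{8M}{k}+2\Bigl(\frac{60M}{k}+2Z\Bigr)=\frac{128M}{k}+4Z ,
\]
which is the claim.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

For minimum-power allocation of consecutive blocks with the logarithmic rate function, a polynomial-time scheduler can guarantee a fraction of order $\sqrt\eps$ of the rate targets, at outage $\eps$ and with no extra power. Unless $\mathrm{P}=\mathrm{NP}$, this order is optimal for small fixed $\eps$ and for $\eps=M^{-\kappa}$ with fixed rational $\kappa\in(0,1)$. In these regimes, the concession forced by computational hardness is thus known up to a constant factor.

Our constants are large, and the algorithm is not intended for real-time use. We leave open the sharp constant, and whether the same rates can be obtained by a randomized scheduler that serves each individual user with probability at least $1-\eps$.

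\appendix

\section{Proof of Theorem~\ref{theo:power}}
\label{app:power}

Both lower bounds use one construction. Let $G=(V,E)$ be a graph whose vertices are partitioned into $h$ nonempty classes, with edges only between different classes. Let $\alpha(G)$ be the largest size of an independent set with at most one vertex in each class. Let $\Delta\ge1$ be an upper bound on the degrees, and let $t\ge2$ be an integer.

Each vertex has a \emph{comb}. This is a block consisting of $t$ channels called \emph{teeth}, with a \emph{gap} of $\Delta(t-1)$ channels between every two successive teeth. The combs are placed side by side, each followed by one \emph{separator} channel. The users, and the channels they \emph{own}, are as follows.
\begin{itemize}
\item Each class has a \emph{selector}, which owns the teeth of the combs of that class.
\item Each separator is owned by a \emph{guard} that owns nothing else. Users of this kind also appear in \cite{AuDoHa}.
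\item For each edge $uv$ and each pair $(i,j)\in\{1,\dots,t-1\}^2$, a further guard owns one channel in gap $i$ of $u$ and one in gap $j$ of $v$.
\end{itemize}
The gaps are long enough to let every channel have at most one owner. Thus $M=h+|V|+|E|(t-1)^2\le N$. Every user has a small gain $\eta$ on the channels that it does not own. Since $\log_2(1+y)\le2y$, an allocation of total power $P$ carries total rate at most $2\eta P$ on such channels.

\begin{lemma}
\label{lem:comb}
(i) If $\alpha(G)=h$, there are disjoint blocks that give each selector a whole comb of its class and each guard one channel that it owns.

(ii) Suppose that, in an allocation of disjoint blocks, $s$ selectors hold at least two of their own teeth and $z$ guards hold none of their own channels. Then $\alpha(G)\ge s-z$.
\end{lemma}

\begin{proof}
For (i), give the selectors the combs of an independent set with one vertex per class. Every guard owns a channel outside these combs.

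For (ii), the block of each of the $s$ selectors contains a separator, or a whole gap of one of its own combs. Each selector of the first kind deprives a different separator guard. For each of the others, choose such a gap and its vertex. Every edge between chosen vertices deprives the guard of that edge and the two chosen gaps. Removing one end of each such edge leaves an independent set of size at least $s-z$, with at most one vertex per class.
\end{proof}

We use the following consequence of the PCP theorem \cite{ArLuMoSuSz,FeGoLoSaSz}: for every fixed $\delta\in(0,1)$, it is NP-hard to distinguish $\alpha(G)=h$ from $\alpha(G)\le\delta h$.

Fix $\delta$ and $t$, and give all users the target $R$. On their own channels, selectors have gain $1$ and guards have gain $\lceil M2^{\lceil R\rceil}/\delta\rceil$. Choose a rational $\eta\le\delta R/(2h2^R)$ of polynomial encoding length.

If $\alpha(G)=h$, use Lemma~\ref{lem:comb}(i), and let each selector split its rate equally among $t$ teeth. The guards together spend at most $\delta$, so
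\[
\OPT\le h\bigl(t(2^{R/t}-1)+\delta\bigr).
\]

If $\alpha(G)\le\delta h$, consider a feasible allocation of power at most $h2^R$. Each user obtains rate at most $\delta R$ on channels that it does not own. Thus $z=0$, and $s\le\delta h$ by Lemma~\ref{lem:comb}(ii). At least $(1-\delta)h$ selectors therefore carry rate at least $(1-\delta)R$ on a single tooth. The power is at least
\[
(1-\delta)h\bigl(2^{(1-\delta)R}-1\bigr),
\]
and this bound also holds for allocations of power above $h2^R$. As $\delta\to0$ and $t\to\infty$, the ratio of the two bounds tends to $\phi(R)$. This proves the theorem.

\section{Proof of Theorem~\ref{theo:hard}}
\label{app:hard}

Consider formulas with $h$ clauses, in which each clause has three literals on distinct variables and each variable occurs in five clauses. There is a rational constant $\delta\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from those where every assignment satisfies at most $(1-\delta)h$ clauses \cite{Fe}.

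Let $G$ have one class per clause, one vertex per occurrence of a literal, and edges between complementary occurrences. Then $|V|=3h$, the degrees are at most four, and $|E|\le6h$. In the two cases, $\alpha(G)=h$ and $\alpha(G)\le(1-\delta)h$, respectively. The construction of Appendix~\ref{app:power} has at most $6ht^2$ users. Append further separators with their guards until $M=6ht^2$. Lemma~\ref{lem:comb} remains valid.

Set $\eps_0=\delta/96$ and $C=30/\sqrt\delta$. We choose an integer $t\ge2$ with
\begin{equation}
\label{eq:t}
\frac12\sqrt{\frac{\delta}{24\eps}}\le t\le\sqrt{\frac{\delta}{24\eps}} .
\end{equation}
For constant $\eps\le\eps_0$, round the right-hand side down. For $\eps=M^{-\kappa}$, take the largest $t$ with $24t^2/\delta\le(6ht^2)^\kappa$. This $t$ is polynomial in $h$ because $\kappa<1$, and it is at least two for large $h$. Its maximality gives $24(t+1)^2/\delta>M^\kappa$, so \eqref{eq:t} holds. From \eqref{eq:t},
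\[
C\sqrt\eps\ge3/t\qquad\text{and}\qquad\eps M\le\delta h/4 .
\]

We may assume that $\Lambda$ is an integer. Let
\[
b=\lceil\log_2(24\Lambda t^2/\delta)\rceil,\qquad \eta=\frac{\delta}{48\Lambda t^32^b}.
\]
All users have gain $1$ on their own channels. Selectors have target $tb$, and guards have target $1$. The instance has polynomial size, and its targets are polynomially bounded.

If $\alpha(G)=h$, Lemma~\ref{lem:comb}(i) gives $\OPT\le ht(2^b-1)+M\le M2^b$. It therefore suffices to show that, if $\alpha(G)\le(1-\delta)h$, no $(3/t,\eps)$-allocation has power at most $\Lambda M2^b$. Suppose that one does. Call a user \emph{exceptional} if it belongs to one of three groups.
\begin{itemize}
\item Users obtaining less than a fraction $3/t$ of their target. There are at most $\eps M\le\delta h/4$ of them.
\item Users obtaining rate at least $1/t$ on channels that they do not own. There are at most $2t\eta\Lambda M2^b=\delta h/4$ of them.
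\item Users spending power at least $2^{2b}$. There are at most $\Lambda M/2^b\le\delta h/4$ of them.
\end{itemize}
A guard that is not exceptional holds one of its own channels. A selector that is not exceptional obtains rate at least $3b-1$ on its own teeth. On a single tooth, this would need power at least $2^{3b-1}-1\ge2^{2b}$, so the selector holds at least two. In the notation of Lemma~\ref{lem:comb}(ii), $(h-s)+z\le3\delta h/4$. Hence $\alpha(G)>(1-\delta)h$, a contradiction.

In particular, an algorithm as in the theorem would, on a satisfiable formula, return blocks with $s-z>(1-\delta)h$. This can be checked directly and is impossible in the other case. The algorithm would thus decide an NP-hard problem.

\end{document}
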